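\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On a Double-Counting Proof of Regret Bounds for\\ Abruptly-Changing and Slowly-Varying Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the four regret bounds of Wei and Srivastava for the LM-DSEE and SW-UCB\# algorithms in abruptly-changing and slowly-varying multiarmed bandit (MAB) problems. The algorithms, their tuning, and the rates are unchanged. For SW-UCB\#, a weighted double count replaces the partition of the time horizon on which earlier analyses rest. The count uses only the fact that the window width is nondecreasing. For each algorithm, one estimate covers both environments, and the only external tools are Hoeffding's inequalities.
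\end{abstract}

\section{Introduction}

A decision-maker in a changing environment must discard old observations, and must then explore again to replace them. In the non-stationary MAB problem, a regret bound accounts for two corresponding costs: the bias of the observations that are kept, and the exploration forced by those that are dropped.

In~\cite{WS18}, Wei and Srivastava introduce two algorithms whose memory grows with time, so that neither needs to know the horizon. They are Limited Memory Deterministic Sequencing of Exploration and Exploitation (LM-DSEE) and Sliding-Window Upper Confidence Bound\# (SW-UCB\#). The main result of~\cite{WS18} consists of four sublinear regret bounds, one for each algorithm in each of two environments. Its most laborious step counts the times at which SW-UCB\# selects an arm with few samples in the current window. For a window of width about $\lambda t^\alpha$, the horizon is cut at the points $\lfloor[\lambda(1-\alpha)i]^{1/(1-\alpha)}\rfloor$, $i\ge 1$, and the pieces are compared with the windows by convexity and rounding estimates. The same partition is used in~\cite{WS18b}.

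Shorter analyses are known for windows of fixed width. In~\cite{GM08}, Garivier and Moulines treat abrupt changes and count the poorly sampled selections block by block. In~\cite{CP14}, Combes and Proutiere use a similar count for slowly-varying rewards. In~\cite{CSZ19}, Cheung, Simchi-Levi, and Zhu give the simplest analysis of a drifting environment that we know. They bound the regret at each step by a confidence radius plus the recent drift, and sum the radii over blocks. Their bound does not use the gaps between arms, and does not give the rate of~\cite{WS18} for abrupt changes. Blocks also underlie the minimax analysis in~\cite{WS21}. In~\cite{FMT24}, Fiandri, Metelli, and Trov\`o treat both environments together for Thompson sampling with a fixed window. To carry a block argument over to a growing window, one must again construct a partition that keeps pace with the window.

This paper makes two contributions. First, we show that no partition is needed. Each poorly sampled selection distributes a payment over its window, and no time can receive much (Lemma~\ref{lem:count}). The formula for the window width plays no role in this argument. Second, we obtain all four theorems of~\cite{WS18} by substituting parameters into one estimate per algorithm.

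Weighted double counting is a standard device, and we claim only its use here. The other ingredients are known. The optimism argument is that of~\cite{ACF02}, with the drift term of~\cite{CSZ19}. The treatment of a random number of samples is the usual exponential martingale argument, of which~\cite{GM08} gives a sharper version.

Section~\ref{sec:background} states the problem, and Section~\ref{sec:algorithms} recalls the algorithms. Sections~\ref{sec:dsee} and~\ref{sec:ucb} analyze LM-DSEE and SW-UCB\#, and can be read independently. Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}

In this section, we fix the model, state the inequalities that we use, and express the regret in terms of a count.

\subsection{The non-stationary stochastic MAB problem}

There are $N$ arms and a horizon $T\ge 2$. The rewards $r_j(t)\in[0,1]$ are independent, with unknown deterministic means $\mu_j(t)$. At time $t$, a policy selects an arm $j_t$ on the basis of its earlier observations and receives $r_{j_t}(t)$. Let $j_t^*$ be an arm with the largest mean at time $t$. The regret is
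\[
R(T)=\sum_{t=1}^T\E[g_t],\qquad g_t=\mu_{j_t^*}(t)-\mu_{j_t}(t)\in[0,1].
\]
For $1\le s<T$, let $d_s=\max_j|\mu_j(s+1)-\mu_j(s)|$. The environments of~\cite{WS18} are the following.

\smallskip\noindent
\bit{Abruptly-changing environment:} At most $\Upsilon_T\in O(T^\nu)$ of the $d_s$ are nonzero, for a known $\nu\in[0,1)$. As in~\cite{WS18}, the nonzero gaps $\mu_{j_t^*}(t)-\mu_j(t)$ are at least $\Delta_{\min}>0$, which is treated as a constant.

\smallskip\noindent
\bit{Slowly-varying environment:} Every $d_s$ is at most $\epsilon_T\in O(T^{-\kappa})$, for a known $\kappa>0$. The gaps are unrestricted.

\smallskip
Constants in $O(\cdot)$ may depend on $N$, on the constants in these assumptions, and on the tuning parameters.

\subsection{Hoeffding's inequalities}

If $X$ has mean zero and takes values in an interval of length one, then~\cite{H63}
\begin{equation}\label{eq:mgf}
\E[e^{\theta X}]\le e^{\theta^2/8}\quad\text{for all }\theta\in\mathbb{R}.
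\end{equation}
If $S$ is a sum of $n$ independent variables of this kind, then~\cite[Theorem 2]{H63}
\begin{equation}\label{eq:tail}
\Prob(S\ge x)\le e^{-2x^2/n}\quad\text{for all }x>0.
\end{equation}

\subsection{Regret in terms of bad times}

Given a memory length $w\in\mathbb{N}$, define the recent drift by
\[
v_t=\sum_{s=\max\{1,t-w\}}^{t-1}d_s .
\]
By the triangle inequality, any average of $\mu_j(s)$ over times $s\in[t-w,t-1]$ is within $v_t$ of $\mu_j(t)$. Given also deterministic tolerances $\delta_t>0$, call time $t$ \emph{bad} if
\[
g_t>\delta_t+2v_t,
\]
and let $B$ be the number of bad times up to $T$.

\begin{lemma}[\bit{Regret from bad times}]\label{lem:reduce}
In the abruptly-changing environment, if every $\delta_t<\Delta_{\min}$, then
\begin{equation}\label{eq:abrupt}
R(T)\le \E[B]+w\Upsilon_T.
\end{equation}
In the slowly-varying environment,
\begin{equation}\label{eq:slow}
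R(T)\le \E[B]+\sum_{t=1}^T\delta_t+2wT\epsilon_T.
\end{equation}
\end{lemma}
\begin{proof}
Each time costs at most $1$. In the first case, $v_t>0$ for at most $w\Upsilon_T$ times. Any other time that is not bad has $g_t<\Delta_{\min}$, and hence $g_t=0$. In the second case, a time that is not bad has $g_t\le\delta_t+2w\epsilon_T$.
\end{proof}

\section{Algorithms for the Non-Stationary MAB Problem}\label{sec:algorithms}

In this section, we recall the two algorithms of~\cite{WS18} together with their tuning.

\subsection{The LM-DSEE algorithm}

Fix $a>0$, $b\in(0,1]$, and $l>1/b$. Epoch $k=1,2,\dots$ lasts $E_k=\lceil ak^\rho l\rceil$ steps. It first \emph{explores}, selecting each arm
\[
L(k)=\lceil\gamma_k\ln(k^\rho lb)\rceil
\]
times in a fixed order. For the remaining steps it \emph{exploits} an arm whose sample mean in this exploration is largest.

For abrupt changes, $\rho=\frac{1-\nu}{1+\nu}$ and $\gamma_k$ is a constant $\gamma\ge 2/\Delta_{\min}^2$. For slow variation, $\rho=\frac{3\tilde\kappa}{4-3\tilde\kappa}$ and $\gamma_k=2(k^\rho l)^{2/3}$, where $\tilde\kappa=\min\{\kappa,\kappa_{\max}\}$ and $\kappa_{\max}\in(0,\frac43)$.

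The condition $l>1/b$ says that $L(1)\ge1$, without which the sample means are undefined. In~\cite{WS18}, $l$ is also chosen to leave room for the exploration. We need no such condition: an exploration that does not fit is stopped at the end of its epoch.

\subsection{The SW-UCB\# algorithm}

Fix $\lambda>0$ and $\alpha\in(0,1]$, and let $\tau(s)=\min\{\lceil\lambda s^\alpha\rceil,s\}$. At time $t\ge2$, the algorithm consults the window
\[
W_t=\{t-\tau(t-1),\dots,t-1\}.
\]
Let $n_{j,t}$ be the number of selections of arm $j$ in $W_t$, and let $\bar r_{j,t}$ be their average reward. The algorithm sets $j_t=t$ for $t\le N$. Afterwards, $j_t$ maximizes the index
\[
\bar r_{j,t}+c_{j,t},\qquad c_{j,t}=\sqrt{\frac{(1+\alpha)\ln(t-1)}{n_{j,t}}},
\]
which is read as $+\infty$ when $n_{j,t}=0$. The tuning is $\alpha=\frac{1-\nu}{2}$ for abrupt changes and $\alpha=\min\{1,\frac{3\kappa}{4}\}$ for slow variation.

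\section{Analysis of the LM-DSEE algorithm}\label{sec:dsee}

In this section, we bound the number of bad times of LM-DSEE and apply the bound to both environments. Let $K$ be the epoch that contains $T$. Take $w=E_K$, and take $\delta_t=\gamma_k^{-1/2}$ for $t$ in epoch $k$.

\begin{lemma}[\bit{Bad times of LM-DSEE}]\label{lem:dsee}
For any sequence of mean rewards,
\[
\E[B]\le NK\big(L(K)+a/b+1\big).
\]
\end{lemma}
\begin{proof}
There are at most $NKL(K)$ exploration times. Let $t\le T$ be an exploitation time in epoch $k$, and let $e_j$ be the sample mean of arm $j$ in this epoch minus its expectation. That expectation is within $v_t$ of $\mu_j(t)$, and $j_t$ has the largest sample mean. Hence
\[
g_t\le e_{j_t}-e_{j_t^*}+2v_t.
\]
The exploration times are deterministic. So, for each fixed $j\ne j_t^*$, inequality~\eqref{eq:tail} applies to the $2L(k)$ terms of $L(k)(e_j-e_{j_t^*})$ and gives
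\[
\Prob(e_j-e_{j_t^*}>\delta_t)\le e^{-L(k)/\gamma_k}\le (k^\rho lb)^{-1}.
\]
Summing over $j$ and $t$, the expected number of bad exploitation times in epoch $k$ is at most $NE_k/(k^\rho lb)\le N(a/b+1)$.
\end{proof}

For the rest of this section, write $\alpha=\rho/(1+\rho)$. Since $T\ge\sum_{k<K}E_k\ge al(K-1)^{1+\rho}/(1+\rho)$, we have $K\in O(T^{1-\alpha})$ and $K^\rho\in O(T^\alpha)$. Therefore
\begin{equation}\label{eq:dsee-orders}
w\in O(T^\alpha),\qquad \E[B]\in O(\gamma_K T^{1-\alpha}\ln T).
\end{equation}

\subsection{LM-DSEE in the abruptly-changing environment}

\begin{theorem}[\bit{LM-DSEE under abrupt changes}]\label{thm:1}
If $\Upsilon_T\in O(T^\nu)$ with $\nu\in[0,1)$, then LM-DSEE has regret
\[
R(T)\in O\big(T^{\frac{1+\nu}{2}}\ln T\big).
\]
\end{theorem}
\begin{proof}
Here $\gamma_K$ is constant and $\delta_t\le\Delta_{\min}/\sqrt2$. By~\eqref{eq:abrupt} and~\eqref{eq:dsee-orders}, $R(T)\in O(T^{1-\alpha}\ln T+T^{\alpha+\nu})$, and $\alpha=\frac{1-\nu}{2}$.
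\end{proof}

\subsection{LM-DSEE in the slowly-varying environment}

\begin{theorem}[\bit{LM-DSEE under slow variation}]\label{thm:2}
If $\epsilon_T\in O(T^{-\kappa})$ with $\kappa>0$, then LM-DSEE with $\rho=\frac{3\tilde\kappa}{4-3\tilde\kappa}$ has regret
\[
R(T)\in O\big(T^{\frac{3+2\rho}{3+3\rho}}\ln T\big).
\]
\end{theorem}
\begin{proof}
The claimed exponent is $1-\alpha/3$. We bound the three terms of~\eqref{eq:slow}. The first is $O(T^{1-\alpha/3}\ln T)$ by~\eqref{eq:dsee-orders}, since $\gamma_K\in O(T^{2\alpha/3})$. The second is at most
\[
\sum_{k\le K}E_k\gamma_k^{-1/2}\in O(K\cdot K^{2\rho/3})\subseteq O(T^{1-\alpha/3}).
\]
The third is $O(T^{1+\alpha-\kappa})$, and $\kappa\ge\tilde\kappa=4\alpha/3$.
\end{proof}

\section{Analysis of the SW-UCB\# algorithm}\label{sec:ucb}

In this section, we prove the counting lemma, use it to bound the number of bad times of SW-UCB\#, and apply that bound to both environments. Let
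\[
H=\sum_{s=1}^{T}\frac{1}{\tau(s)} .
\]

\begin{lemma}[\bit{Double counting}]\label{lem:count}
For any sequence of selections and any $A\ge0$, at most $N(A+1)H$ times $t\in\{2,\dots,T\}$ satisfy $n_{j_t,t}\le A$.
\end{lemma}
\begin{proof}
Let each such $t$ pay $1/\tau(s)$ to every $s\in W_t$. It pays at least $1$ in total, because $\tau(s)\le\tau(t-1)=|W_t|$.

Now fix $s$ and an arm $j$, and consider the times that pay $s$ and select $j$. The window of the last of them reaches back to $s$, so it contains all the others. There are therefore at most $A$ others. Thus $s$ receives at most $N(A+1)/\tau(s)$, and summing over $s$ proves the claim.
\end{proof}

Take $w=\tau(T)$ and a constant tolerance $\delta_t=\delta$.

\begin{lemma}[\bit{Bad times of SW-UCB\#}]\label{lem:ucb}
For any sequence of mean rewards and any $\delta>0$,
\[
\E[B]\le 1+NH\Big(3+\frac{8\ln T}{\delta^2}\Big).
\]
\end{lemma}
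\begin{proof}
Fix $t\ge2$, and put $x=(1+\alpha)\ln(t-1)$ and
\[
S_j=\sum_{s\in W_t:\ j_s=j}\big(r_j(s)-\mu_j(s)\big).
\]
The selection $j_s$ is determined before time $s$. Conditioning successively on the past and using~\eqref{eq:mgf}, we get
\[
\E\big[\exp(\theta S_j-\theta^2n_{j,t}/8)\big]\le1\quad\text{for all }\theta\in\mathbb{R}.
\]
For $1\le n<t$ and either sign, Markov's inequality with $\theta=\pm4\sqrt{x/n}$ gives
\[
\Prob\big(n_{j,t}=n,\ \pm S_j>\sqrt{xn}\big)\le e^{-2x}\le(t-1)^{-2}.
\]
Let $F_t$ be the event that $|S_j|>\sqrt{xn_{j,t}}$ for some $j$. Summing over $j$, $n$, and the sign gives $\Prob(F_t)\le 2N/(t-1)$. Since $\tau(s)\le s$, it follows that $\sum_{t=2}^T\Prob(F_t)\le 2NH$.

Let $A=8\delta^{-2}\ln T$. Suppose that $F_t$ does not occur and that $n_{j_t,t}>A$. Then $t>N$ and the largest index is finite, so every arm has been sampled in $W_t$. Each arm therefore satisfies $|\bar r_{j,t}-\mu_j(t)|\le c_{j,t}+v_t$, and
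\begin{align*}
\mu_{j_t^*}(t)-v_t&\le\bar r_{j_t^*,t}+c_{j_t^*,t}\\
&\le\bar r_{j_t,t}+c_{j_t,t}\le\mu_{j_t}(t)+2c_{j_t,t}+v_t.
\end{align*}
As $2c_{j_t,t}\le\sqrt{8(\ln T)/A}=\delta$, time $t$ is not bad. Counting $t=1$ separately and using Lemma~\ref{lem:count}, we obtain $\E[B]\le1+2NH+N(A+1)H$.
\end{proof}

Since $\min\{\lambda,1\}s^\alpha\le\tau(s)\le\lambda s^\alpha+1$, we have
\begin{equation}\label{eq:ucb-orders}
w\in O(T^\alpha),\quad
H\in\begin{cases}O(T^{1-\alpha}),&\alpha<1,\\ O(\ln T),&\alpha=1.\end{cases}
\end{equation}

\subsection{SW-UCB\# in the abruptly-changing environment}

\begin{theorem}[\bit{SW-UCB\# under abrupt changes}]\label{thm:3}
If $\Upsilon_T\in O(T^\nu)$ with $\nu\in[0,1)$, then SW-UCB\# has regret
\[
R(T)\in O\big(T^{\frac{1+\nu}{2}}\ln T\big).
\]
\end{theorem}
\begin{proof}
Take $\delta=\Delta_{\min}/2$ in Lemma~\ref{lem:ucb}. By~\eqref{eq:abrupt} and~\eqref{eq:ucb-orders}, $R(T)\in O(T^{1-\alpha}\ln T+T^{\alpha+\nu})$, and $\alpha=\frac{1-\nu}{2}$.
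\end{proof}

\subsection{SW-UCB\# in the slowly-varying environment}

\begin{theorem}[\bit{SW-UCB\# under slow variation}]\label{thm:4}
If $\epsilon_T\in O(T^{-\kappa})$ with $\kappa>0$, then SW-UCB\# with $\alpha=\min\{1,\frac{3\kappa}{4}\}$ has regret
\[
R(T)\in O\big(T^{1-\frac{\alpha}{3}}\ln T\big).
\]
\end{theorem}
\begin{proof}
Take $\delta=T^{-\alpha/3}\ln T$ in Lemma~\ref{lem:ucb}. In both cases of~\eqref{eq:ucb-orders}, $H\in O(T^{1-\alpha}\ln T)$, so $\E[B]\in O(T^{1-\alpha/3})$. The other two terms of~\eqref{eq:slow} are $T^{1-\alpha/3}\ln T$ and $O(T^{1+\alpha-\kappa})$, and $\kappa\ge4\alpha/3$.
\end{proof}

\begin{remark}[\bit{The case $\alpha=1$}]
Theorem~\ref{thm:4} prescribes $\alpha=1$ whenever $\kappa\ge\frac43$. The partition of~\cite{WS18} is undefined at this value, because it involves the exponent $1/(1-\alpha)$. Lemma~\ref{lem:count} applies without change. \hfill$\square$
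\end{remark}

\begin{remark}[\bit{Removing the logarithm in Theorem~\ref{thm:4}}]
The tolerance is not an input of SW-UCB\#, so Lemma~\ref{lem:ucb} can be integrated over it. Let $B(u)$ be the number of bad times at tolerance $u$. Since $g_t\le1$, for every $\delta\in(0,1]$,
\[
\sum_{t=1}^T(g_t-2v_t)\le T\delta+\int_\delta^1B(u)\,du .
\]
In the slowly-varying environment, taking expectations gives
\[
R(T)\le T\delta+1+NH\Big(3+\frac{8\ln T}{\delta}\Big)+2wT\epsilon_T .
\]
With $\delta=T^{-\alpha/2}$, this is $O(T^{1-\alpha/2}\ln^2T+T^{1+\alpha-\kappa})$ for any $\alpha\in(0,1]$. The tuning of Theorem~\ref{thm:4} therefore has regret $O(T^{1-\alpha/3})$. For $\kappa\le\frac32$, the alternative tuning $\alpha=2\kappa/3$ gives $O(T^{1-\kappa/3}\ln^2T)$. Up to logarithms, this is the rate known for fixed windows~\cite{CSZ19}, and it matches the lower bound of~\cite{KG21}. \hfill$\square$
\end{remark}

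\section{Conclusions and Future Directions}\label{sec:conclusions}

We proved the four regret bounds of~\cite{WS18} by counting the times at which the regret exceeds a tolerance plus twice the recent drift. For SW-UCB\#, a double count shows that the cost of forgetting is controlled by $\sum_s1/\tau(s)$, with no partition of the horizon.

Lemma~\ref{lem:count} holds for every sequence of selections and every nondecreasing width. It may therefore shorten the multi-player analysis of~\cite{WS18b}, and help extend the Thompson sampling analysis of~\cite{FMT24} to growing windows.

\end{document}
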